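# Splitting and Merging Tests: A Short Proof of the Siblings and Twins Theorem for And-Or Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

*The leaves of an and-or tree are independent tests with known costs and success probabilities, and the value of the tree is to be found at least expected cost. The Siblings and Twins Theorem of Greiner, Hayward, Jankowska and Molloy says that some optimal strategy takes sibling tests in order of their probability-to-cost ratios, and takes siblings of equal ratio ("twins") consecutively. Their proof is an induction that rearranges a strategy in several ways and compares the resulting costs.*

*We give a short proof without that induction. An averaging argument shows that merging twins into one test, or splitting a test into twins, leaves the optimal cost unchanged. Merging gives the statement about twins. Splitting reduces the statement about siblings to two tests of equal probability, whose names can simply be exchanged.*

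**Keywords:** satisficing search, and-or tree, sequential testing, random projection

## 1 Introduction

An engineer wants to know whether a remote weather station is able to report. The station needs a working radio link, and power from the mains, a solar panel or a battery:

$$\texttt{Report}\quad\Leftrightarrow\quad \texttt{Link}\wedge(\texttt{Mains}\vee\texttt{Solar}\vee\texttt{Battery}).$$

The four components work independently, and each can be tested at a price.

| Test | `L` | `M` | `S` | `B` |
|---|---|---|---|---|
| Success probability | 1/2 | 1/2 | 1/2 | 3/4 |
| Cost | 1 | 1 | 2 | 3 |

If only power mattered, the engineer would start with `M`, which offers the most probability per unit of cost. She would continue with `S` and `B`, which are tied. But she may also break off at any point to test the link, and in a larger system she could move back and forth among many subtrees. Does the ranking of the power sources still apply?

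Greiner, Hayward, Jankowska and Molloy [GHJM06] proved that it does. Whatever the rest of the tree is, she loses nothing by testing `M` before `S` and `B`, and by treating `S` and `B` as one block. This is their main theorem, and it is the basis of their algorithm for finding optimal strategies. This paper gives a simpler proof of it.

### 1.1 Overview

Two siblings with the *same* probability are easy to compare. Exchanging their names in a strategy keeps it correct, and merely exchanges how often the two are performed. So the cheaper one should be performed at least as often.

The difficulty is that siblings usually have different probabilities. We remove it by cutting a piece of the same probability $\varepsilon$ from each of them. For this we need to know that cutting a test into pieces of equal ratio does not change the optimal cost. Read in the other direction, that fact is the statement about twins.

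Definitions are in §2. In §3 we state the Merging Theorem and the Siblings and Twins Theorem, and in §4 we recover the algorithm of [GHJM06]. The theorems are proved in Appendix A. The whole proof of the main theorem consists of Observation 3 and the first two proofs of that appendix. It uses no outside result.

### 1.2 Related Work

Ordering by ratio is the classical solution for trees of depth one; see Simon and Kadane [SK75]. Tarsi [Tar83] treated balanced trees with identical tests, and Boros and Ünlüyurt [BU00] treated two families of trees of small depth. The Siblings and Twins Theorem [GHJM06, Theorem 20] applies to all and-or trees; Jankowska's thesis [Jan03] gives further background. Allen et al. [AHKU13] later used sibling classes in the same way to evaluate monotone DNF formulae with few terms.

The only earlier proof of the theorem that we know is that of Greiner et al., which builds on Tarsi's method. It carries both conclusions through an induction on the number of tests. Given the first test $x$ of an optimal strategy, it selects a particular sibling $y$ and builds a strategy that postpones $x$ to the occurrences of $y$. It then shows that, if this were more expensive, a second construction that advances $y$ would improve an optimal substrategy. This step expands four expected costs and combines two inequalities. A separate calculation for adjacent tests finally puts $x$ and $y$ in order.

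The proof here needs no inductive invariant, no choice of a special sibling, and none of these cost expansions. The merged test itself comes from [GHJM06, Observation 23], where its validity is *deduced from* the main theorem. Our contribution is to prove that validity directly, and to derive both halves of the main theorem from it.

Three of our tools are borrowed.

- Charging a test only on one of its outcomes is a standard amortization. It appears in Allen et al. [AHKU13], following Kaplan, Kushilevitz and Mansour [KKM05], and in the treatment of Pandora's box by Kleinberg, Waggoner and Weyl [KWW16].
- Replacing a block of variables at random by constants and copies of one new variable, while preserving the input distribution, is a *random projection*, as used in circuit complexity by Rossman, Servedio and Tan [RST15].
- Splitting a random variable into independent pieces is a known device for prophet inequalities [LPP+20, Har23], where Harb calls it *sharding*.

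## 2 Definitions

An *and-or tree* $T$ is a finite rooted tree in which each internal node computes the AND or the OR of its children. Its leaves are distinct, independent Boolean *tests*. Each test $x$ has a cost $c(x)>0$ and is true with probability strictly between 0 and 1. We allow nodes with one child, and so may assume that every test has a parent. Node types need not alternate.

A *strategy* for $T$ is a decision tree on the tests that returns the value of $T$ on every assignment. Repeating a test only adds cost, so we require that no path repeats one. There are then finitely many strategies, and each node of a strategy is reached with positive probability. A strategy $\xi$ is *optimal* if it minimizes the expected cost

$$C[\xi]=\sum_x c(x)\Pr(\xi\text{ performs }x).$$

**Definition 1** *A test **hits** if it is true and its parent is an or-node, or false and its parent is an and-node. Otherwise it **misses**. We write $p(x)$ for the probability that $x$ hits, and call $R(x)=p(x)/c(x)$ its **ratio**.*

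*Tests with the same parent are **siblings**. Siblings with the same ratio are **twins**. A maximal set of twins is an **R-class**.* □

This language treats the two types of node together. The proof of the main theorem uses only one property of the function computed by $T$:

> (∗) The outcomes of a set of siblings affect the value of $T$ only through whether at least one of them hits.

**Definition 2** *A strategy is **contiguous** on a set $W$ of siblings if, once it performs a test in $W$, it performs no test outside $W$ until $W$ is exhausted or the value of the common parent is determined.* □

## 3 Siblings and Twins

### 3.1 Paying Only for Hits

Suppose that a performed test $x$ is *charged* $1/R(x)$ if it hits, and nothing if it misses. Twins may have different costs, but their hits carry the same charge.

**Observation 3** *The expected total charge of any strategy $\xi$ equals $C[\xi]$.*

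**Proof:** Whether $\xi$ performs $x$ is determined by the other tests, and so is independent of the outcome of $x$. The expected charge for $x$ is therefore $\Pr(\xi\text{ performs }x)\,p(x)/R(x)$, and $p(x)/R(x)=c(x)$. □

### 3.2 Merging Twins

**Definition 4** *Let $W$ be a nonempty set of twins in $T$, of ratio $R$. The tree $T/W$ is obtained by **merging** them into one test $w$, under the same parent, with*

$$p(w)=1-\prod_{x\in W}\bigl(1-p(x)\bigr),\qquad c(w)=p(w)/R .$$

*Given an order on $W$, we **expand** a strategy for $T/W$ as follows. Wherever it would perform $w$, perform the tests of $W$ in order until one hits or all have missed. Then continue as if $w$ had hit or missed, respectively.* □

**Theorem 5 (Merging Theorem)** *Any expansion of an optimal strategy for $T/W$ is an optimal strategy for $T$, with the same expected cost.* □

The reason is that even a strategy that separates the twins costs at least as much as an average of strategies for $T/W$.

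#### 3.2.1 Example

Suppose `M` has failed, which leaves $\texttt{L}\wedge(\texttt{S}\vee\texttt{B})$. The twins `S` and `B` merge into a test $w$ with probability $7/8$ and cost $7/2$. Consider the strategy that tests `S`, then `L`, then `B` if needed. It separates the twins, and its expected cost is $15/4$.

Given that at least one twin hits, `S` hits with probability $4/7$. So, with probability $4/7$, let $w$ stand in for `S`: we perform $w$ and then `L`, at cost $9/2$. Otherwise pretend that `S` has missed, and let $w$ stand in for `B`: we perform `L` and then $w$ if needed, at expected cost $11/4$. Both are strategies for the merged tree, and

$$\tfrac47\cdot\tfrac92+\tfrac37\cdot\tfrac{11}4=\tfrac{15}4 .$$

### 3.3 The Main Theorem

**Theorem 6 (Siblings and Twins Theorem)** *Let $T$ be an and-or tree.*

1. *If $x$ and $y$ are siblings with $R(y)>R(x)$, then every optimal strategy performs $x$ only after it has performed $y$.*
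2. *Some optimal strategy is contiguous on all R-classes. The order within each R-class may be prescribed arbitrarily.* □

Part 1 holds for every optimal strategy, so the strategy of Part 2 has both properties. This gives the full statement of [GHJM06, Theorem 20].

Part 2 is proved by merging, and Part 1 by splitting. For instance, `M` and `B` cannot be exchanged directly, because their probabilities differ. But `M` can be split into twins of probabilities $1/4$ and $1/3$, and `B` into twins of probabilities $1/4$ and $2/3$. The two pieces of probability $1/4$ can be exchanged, and the piece of `M` costs half as much as the piece of `B`.

## 4 The Dynamic Programming Algorithm

A *sibling class* is a maximal set of sibling tests. Sort each one by non-increasing ratio. By Theorem 6, we need only consider strategies that consume every class from the front, so it suffices to record how many tests remain in each. This is the algorithm DynProg of [GHJM06, Theorem 21]. We include its analysis to show that nothing more is needed from the original proof.

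**Theorem 7** *Suppose that every internal node of $T$ has at least two children, and that $T$ has $d$ sibling classes, each of size at most $r$. Once the classes are sorted, a table encoding an optimal strategy can be computed in time $O(d^2(r+1)^d)$ and space $O((r+1)^d)$.* □

Here arithmetic operations take unit time. Sorting takes time $O(dr\log r)$, which the stated bound absorbs when $d\ge2$.

## 5 Conclusions

**Future Work:** Our exchange moves probability between tests with a common parent. It would be interesting to know whether splitting also gives useful dominance rules for tests with different parents. An example in [GHJM06, §6.1] limits what can be hoped for: the best first test within a subtree can depend on tests outside it.

**Contributions:** We have derived the Siblings and Twins Theorem from one invariance: the optimal cost does not depend on how a test is divided into twins. The invariance follows by averaging. Contiguity is then immediate, and the ratio order follows by symmetry.

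## A Proofs

**Theorem 5 (Merging Theorem)** *Any expansion of an optimal strategy for $T/W$ is an optimal strategy for $T$, with the same expected cost.*

**Proof of Theorem 5:** Let $\eta$ be optimal for $T/W$. Identify the event "$w$ hits" with "some test in $W$ hits", which has the same probability. By (∗), the two trees then have the same value, so an expansion of $\eta$ is a strategy for $T$. It leaves $W$ at the first hit, so on every run it has the same charge as $\eta$. By Observation 3, its expected cost is $C[\eta]$.

It remains to show that $C[\eta]\le C[\xi]$ for every strategy $\xi$ for $T$. For nonempty $A\subseteq W$, let $\xi_A$ simulate $\xi$ as follows.

- A test outside $W$ is performed as usual.
- A test in $W\setminus A$ is answered "miss", at no cost.
- A test in $A$ is answered with the outcome of $w$, which is performed the first time it is needed.

In the simulated assignment, the set of hits in $W$ is $A$ if $w$ hits, and is empty otherwise. By (∗), $\xi_A$ is a strategy for $T/W$. Hence $C[\eta]\le C[\xi_A]$.

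Let $\pi(A)$ be the probability, in $T$, that the set of hits in $W$ is exactly $A$. Choose a nonempty $A$ with probability $\pi(A)/p(w)$, independently of the tests of $T/W$. The simulated set of hits then equals each nonempty $A$ with probability $\pi(A)$, and is independent of the tests outside $W$. So the simulated $\xi$ sees its true input distribution, and its expected charge is $C[\xi]$.

On every run, $\xi_A$ is charged no more than the simulated $\xi$. Outside $W$ their charges agree. If $\xi_A$ is charged $1/R$ for $w$, then $\xi$ has seen a test in $A$ hit, and is also charged $1/R$. By Observation 3,

$$C[\eta]\ \le\ \mathbb{E}_A\,C[\xi_A]\ \le\ C[\xi].\qquad\square$$

**Theorem 6 (Siblings and Twins Theorem)** *Let $T$ be an and-or tree.*

1. *If $x$ and $y$ are siblings with $R(y)>R(x)$, then every optimal strategy performs $x$ only after it has performed $y$.*
2. *Some optimal strategy is contiguous on all R-classes. The order within each R-class may be prescribed arbitrarily.*

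**Proof of Theorem 6:**

*Part 1.* Suppose that an optimal strategy $\xi$ performs $x$ at a node $v$ without having performed $y$. Fix $0<\varepsilon<\min\{p(x),p(y)\}$. Form $T^*$ by splitting each $z\in\{x,y\}$ into twins $z_1,z_2$ of ratio $R(z)$, under the same parent, with

$$p(z_1)=\varepsilon,\qquad p(z_2)=\frac{p(z)-\varepsilon}{1-\varepsilon}.$$

Merging both pairs gives back $T$. Expand $\xi$ using the orders $(x_1,x_2)$ and $(y_2,y_1)$. By Theorem 5, applied twice, the result $\xi^*$ is optimal for $T^*$.

The path to $v$ is unchanged, and involves none of the four new tests. Given that $v$ is reached, $\xi^*$ performs $x_1$ with probability 1. It performs $y_1$ with some probability $\beta<1$, since $y_2$ must miss first.

Now exchange the labels $x_1$ and $y_1$ throughout the subtree of $\xi^*$ rooted at $v$. On an assignment that reaches $v$, the new decision tree follows the path that $\xi^*$ follows when the outcomes of $x_1$ and $y_1$ are exchanged. These tests are siblings of equal probability, so exchanging their outcomes preserves both the value of $T^*$ and the probability of the assignment.

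The new decision tree is therefore a strategy for $T^*$. Given that $v$ is reached, it performs $y_1$ with probability 1, $x_1$ with probability $\beta$, and every other test with the same probability as before. The expected cost has fallen by

$$\Pr(v\text{ is reached})\,(1-\beta)\,\bigl(c(x_1)-c(y_1)\bigr).$$

This is positive, since $c(x_1)=\varepsilon/R(x)>\varepsilon/R(y)=c(y_1)$. That contradicts the optimality of $\xi^*$.

*Part 2.* Merge every R-class, take an optimal strategy for the resulting tree, and expand the classes one at a time, each in its prescribed order. By Theorem 5, the result is optimal for $T$. On each of its paths, every merged test has been replaced by an uninterrupted run through its class, which ends at a hit or exhausts the class. So the strategy is contiguous on every R-class. □

**Theorem 7** *Suppose that every internal node of $T$ has at least two children, and that $T$ has $d$ sibling classes, each of size at most $r$. Once the classes are sorted, a table encoding an optimal strategy can be computed in time $O(d^2(r+1)^d)$ and space $O((r+1)^d)$.*

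**Proof of Theorem 7:** Let $L_1,\dots,L_d$ be the sorted classes. For $m=(m_1,\dots,m_d)$ with $0\le m_i\le|L_i|$, let $T_m$ consist of the last $m_i$ tests of each $L_i$, together with their ancestors. Let $V(m)$ be the optimal cost for $T_m$, with $V(0)=0$. When $m_i>0$, write $x_i$ for the first test of $L_i$ in $T_m$. For $m\ne0$, Theorem 6 gives an optimal strategy for $T_m$ that starts with some $x_i$.

Suppose $x_i$ has truth value $b$. Climb from $x_i$ in $T_m$, moving to the parent as long as the current node is an only child or $b$ by itself determines the parent's value. The node $u$ at which the climb stops has value $b$.

If $u$ is the root, the answer is $b$, and we put $m^{i,b}=0$. Otherwise, the parent of $u$ has another child and $b$ is neutral for that parent. Deleting the subtree at $u$ then leaves a tree for the function that remains to be evaluated. This tree is $T_{m^{i,b}}$, where $m^{i,b}$ is obtained by lowering $m_i$ by one if $u=x_i$, and by zeroing the coordinates of all classes below $u$ if not. By independence,

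$$V(m)=\min_{i:\,m_i>0}\Bigl\{c(x_i)+\sum_{b}\Pr(x_i=b)\,V(m^{i,b})\Bigr\}.$$

Fill in the at most $(r+1)^d$ entries in lexicographic order, storing with each a minimizing test and pointers to its two successors. To evaluate $T$, follow the pointers from $(|L_1|,\dots,|L_d|)$ to $0$, and return the last outcome seen.

For the running time, consider the tree formed by the internal nodes of $T$. Exactly $d$ of its nodes are parents of tests, and these include all its leaves. Every other node has at least two children in this tree, so it has fewer than $2d$ nodes. Each $m^{i,b}$ can thus be found in time $O(d)$ by traversing the internal nodes, and each entry takes time $O(d^2)$. □
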